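\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\K}{\mathcal K}
\newcommand{\Hp}{H_{\rm p}}
\newcommand{\htwo}{\mathcal H_2}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Quasi-optimal tangential interpolation of strictly passive port-Hamiltonian descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tangential interpolation can reduce a port-Hamiltonian descriptor system (pH-DAE) without destroying its structure, but the $\htwo$ error may be infinite. We modify the projection so that it also guarantees accuracy. If the proper part of the system is strictly passive and the shifts lie in the open right half-plane, the $\htwo$ error is at most $1+\kappa$ times that of the best unstructured model with poles at the mirrored shifts and the same input directions. The constant $\kappa$ is explicit and depends only on a passivity margin. No states are added. For suitable data, the reduced model is therefore within the factor $1+\kappa$ of the unstructured $\htwo$ optimum of the same order. Multiport examples show that no passivity-preserving method can avoid linear growth in $\kappa$. For systems with definite internal dissipation and a Krylov matrix of full column rank, we also determine the orders and port numbers for which the iteration IRKA-PH always has a real fixed point.
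\end{abstract}

\section{Introduction}

Port-Hamiltonian (pH) models describe how a physical system stores, exchanges and dissipates energy. When constraints are present, they take the form of descriptor systems (pH-DAEs). A reduced-order model (ROM) that is to replace a large pH-DAE in a network should again be a pH-DAE, and it should be nearly as accurate as its dimension permits.

Interpolatory methods meet the first requirement. Ordinary pH systems were treated in \cite{GPBS} and several classes of pH-DAEs in \cite{BGM}. The main theorem of Moser and Lohmann \cite{ML} covers every pH-DAE in staircase form. It enforces $r$ tangential interpolation conditions with a pH-DAE of dimension $r+2q$, where $q$ is the rank of the improper part. It makes no statement about the error.

Less is known about the second requirement. Error bounds exist for balancing methods \cite{BMS}, which do not match prescribed data. Breiten and Unger \cite{BU} observed that the minimal solution of the Kalman--Yakubovich--Popov (KYP) inequality often gives errors close to the unstructured $\htwo$ optimum. Their estimate involves a spectral factor of the ROM and, as they point out, is not an a priori bound. Spectral zero methods \cite{Ant,BGV} restrict the choice of shifts, and degree-constrained Nevanlinna--Pick theory \cite{BGL} parameterizes passive interpolants. Pseudo-optimal reduction \cite{WP,SCSL} and the recent method in \cite{AZ} aim at accuracy but need not preserve passivity.

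This leads to the following question. Can a pH interpolant of dimension $r+2q$ be guaranteed to compete with unstructured approximations, whatever the data? For systems with a strictly passive proper part and shifts in the open right half-plane, the answer is yes. With the constant $\kappa$ from \eqref{eq:kappa}, we show that
\begin{itemize}
\item[(i)] a change of the left reduction matrix retains the structure, dimension and interpolation properties of \cite{ML} and gives an $\htwo$ error within the factor $1+\kappa$ of the best one attainable with the mirrored shifts as poles and the same input directions (Theorem~\ref{thm:main}),
\item[(ii)] for suitable data, the ROM is within the same factor of any stable unstructured model of the same order (Corollary~\ref{cor:opt}), and
\item[(iii)] for some systems with $2r$ ports and arbitrarily large $\kappa$, every passive model of order $r$ loses at least the factor $\kappa/105$ (Theorem~\ref{thm:lower}).
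\end{itemize}
Weighted bounds hold under weaker assumptions. The price of the method is one Riccati equation, as for the KYP-based variants in \cite{BU,ML}.

Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:approach} contains the construction and the error bound. Section~\ref{sec:data} concerns the choice of data, including the existence of fixed points of the iteration IRKA-PH from \cite{GPBS}. Lower bounds and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

All systems are real. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm, and
$\|F\|_2^2=\frac1{2\pi}\int_\R\|F(i\omega)\|_{\rm F}^2\,d\omega$.
The orthogonal projection of $\mathcal L_2(i\R)$ onto $\htwo$ is denoted by $\Pi_+$.

\subsection{Port-Hamiltonian descriptor systems}

\begin{definition}
A descriptor system with $m$ inputs, $m$ outputs and a regular pencil is a \emph{pH-DAE} if its Rosenbrock system matrix has the form
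\[
s\mat{E&0\\0&0}+\Gamma+W,\qquad E=E^\T\ge0,\quad \Gamma=-\Gamma^\T,\quad W=W^\T\ge0 .
\]
If $E>0$, it is a \emph{pH-ODE}.
\end{definition}

Every pH-DAE can be brought into staircase form. We need only two consequences of this form.

\begin{lemma}[{\cite[Sections 3.1 and 3.3]{ML}}]\label{lem:split}
The transfer function of a pH-DAE is $H(s)=\Hp(s)+sD_\infty$, where $\Hp$ is the transfer function of a pH-ODE and $D_\infty=D_\infty^\T\ge0$. Let $q=\operatorname{rank}D_\infty$. If $\widehat H$ is the transfer function of a pH-ODE of dimension $k$, then $\widehat H(s)+sD_\infty$ is realized by a pH-DAE in staircase form of dimension $k+2q$.
\end{lemma}

We fix a minimal realization $\Hp(s)=D+C(sI-A)^{-1}B$ of dimension $n$. Since $\Hp$ is positive real, the spectrum of $A$ lies in the closed left half-plane.

\subsection{Interpolatory model reduction}

Interpolation data are pairs $(\sigma_i,b_i)\in\mathbb C\times\mathbb C^m$, $i=1,\dots,r$, closed under conjugation. No shift $\sigma_i$ may be an eigenvalue of $A$, and the directions belonging to any one shift are linearly independent. To enforce
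\begin{equation}\label{eq:interp}
H(\sigma_i)b_i=H_r(\sigma_i)b_i,
\end{equation}
one chooses $V\in\R^{n\times k}$ of full column rank whose complex range satisfies
\begin{equation}\label{eq:krylov}
(\sigma_iI-A)^{-1}Bb_i\in\range(V),\qquad i=1,\dots,r .
\end{equation}
This is always possible with $k\le r$. Given $X=X^\T>0$, we normalize $V^\T XV=I$ and set
\begin{equation}\label{eq:rom}
\mat{sI-A_r&-B_r\\C_r&D}:=\mat{V^\T X&0\\0&I}\mat{sI-A&-B\\C&D}\mat{V&0\\0&I}.
\end{equation}
The reduced transfer function is $H_r(s):=D+C_r(sI-A_r)^{-1}B_r+sD_\infty$. We will compare it with the following unstructured models.

\begin{definition}
A real controllable pair $(A_0,B_0)$ with $A_0$ Hurwitz is a \emph{reference pair} for $V$ if the unique solution of
\begin{equation}\label{eq:sylv}
AV_0+V_0A_0^\T+BB_0^\T=0
\end{equation}
satisfies $\range(V_0)\subseteq\range(V)$. Its \emph{model class} is
\[
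\K:=\{D+C_0(sI-A_0)^{-1}B_0 : C_0\text{ real}\}.
\]
\end{definition}

Both $\range(V_0)$ and $\K$ are invariant under similarity of the pair. For $A_0=-\diag(\sigma_i)$ and $B_0=[b_1,\dots,b_r]^\T$, the columns of $V_0$ are the vectors in \eqref{eq:krylov}. Thus, if all $\re\sigma_i>0$, a real form of this pair is a reference pair, and $\K$ consists of all real functions
\begin{equation}\label{eq:class}
D+\sum_{i=1}^r\frac{c_ib_i^\T}{s+\sigma_i},\qquad c_i\in\mathbb C^m .
\end{equation}
The best approximation of $\Hp$ from $\K$ is the pseudo-optimal model of \cite{WP}.

\subsection{Passivity margins}

We call $\nu\ge0$ \emph{admissible} if $\Hp(s)+\Hp(s)^*\ge\nu\Hp(s)^*\Hp(s)$ for $\re s>0$. The value $\nu=0$ is always admissible. A value $\nu>0$ is admissible exactly when $\mathcal S:=I-\nu\Hp$ satisfies $\|\mathcal S\|_\infty\le1$. In that case $A$ is Hurwitz, and we put
\begin{equation}\label{eq:kappa}
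\Delta:=(I-\mathcal S\mathcal S^*)^{1/2}\ \text{ on }i\R,\qquad
\kappa:=\bigl(1-\|\mathcal S\|_\infty^2\bigr)^{-1/2}\in[1,\infty].
\end{equation}
We call $\Hp$ \emph{strictly passive} if $\kappa<\infty$ for some $\nu>0$. Equivalently, $A$ is Hurwitz and $\Hp+\Hp^*\ge2\alpha I$ on $i\R$ for some $\alpha>0$. Indeed, expanding $\mathcal S^*\mathcal S$ with $\nu=\alpha/\|\Hp\|_\infty^2$ gives
\[
\kappa\le\|\Hp\|_\infty/\alpha .
\]
Other choices of $\nu$ can be much better. If $\|\Hp-\frac{a+b}2I\|_\infty\le\frac{b-a}2$ with $0<a\le b$, then $\nu=2/(a+b)$ gives $\kappa\le(a+b)/(2\sqrt{ab})$.

The next result is the positive real lemma for $\nu=0$ and the bounded real lemma for $\nu>0$.

\begin{lemma}[\cite{W71,W72}]\label{lem:kyp}
Let $\nu$ be admissible. The inequality
\begin{equation}\label{eq:kyp}
\mat{-A^\T X-XA&C^\T-XB\\C-B^\T X&D+D^\T}\ge\nu\mat{C&D}^\T\mat{C&D}
\end{equation}
has a smallest positive semidefinite solution $X_\nu$. It is positive definite and equals the available storage,
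\begin{equation}\label{eq:storage}
x_0^\T X_\nu x_0=\sup_{t_1\ge0,\ u\in L_2(0,t_1)}\int_0^{t_1}\bigl(\nu|y|^2-2u^\T y\bigr)\,dt,
\end{equation}
where $\dot x=Ax+Bu$, $y=Cx+Du$ and $x(0)=x_0$.
\end{lemma}

For $\nu=0$, this is the matrix $X_-$ recommended in \cite{BU,ML}.

\section{Our approach}\label{sec:approach}

The argument has three parts. We first write the error as the difference of two free responses, one of the original model and one of the ROM. We then bound the energy of the underlying initial states by an approximation error. Finally, we use \eqref{eq:kyp} to limit the output that the ROM can produce from this energy.

\subsection{Error decomposition}

Let $(A_0,B_0)$ be a reference pair. After a similarity, its controllability Gramian is the identity, so that
\begin{equation}\label{eq:normal}
A_0+A_0^\T+B_0B_0^\T=0 .
\end{equation}
Then $\Theta(s):=I-B_0^\T(sI-A_0)^{-1}B_0$ is unitary on $i\R$. Define
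\begin{align*}
Z&:=B-V_0B_0,& T(s)&:=C(sI-A)^{-1}Z,\\
Z_r&:=V^\T XZ,& T_r(s)&:=C_r(sI-A_r)^{-1}Z_r .
\end{align*}
The matrix $Z$ is the residual factor of the ADI iteration, and identity \eqref{eq:resolvent} below is known from that setting \cite{WP}. We apply it to both models.

\begin{lemma}\label{lem:error}
We have $H-H_r=(T-T_r)\Theta$. If $A$ is Hurwitz, then
\begin{equation}\label{eq:T}
T=\Pi_+\bigl[(\Hp-F)\Theta^*\bigr]\quad\text{for all }F\in\K,
\qquad \|T\|_2=\min_{F\in\K}\|\Hp-F\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Equations \eqref{eq:sylv} and \eqref{eq:normal} give
\begin{equation}\label{eq:AV}
AV_0=V_0A_0-ZB_0^\T .
\end{equation}
Hence $(sI-A)V_0(sI-A_0)^{-1}B_0=V_0B_0+Z(I-\Theta)=B-Z\Theta$, that is,
\begin{equation}\label{eq:resolvent}
(sI-A)^{-1}B=V_0(sI-A_0)^{-1}B_0+(sI-A)^{-1}Z\Theta .
\end{equation}
Write $V_0=VV_1$. Multiplying \eqref{eq:sylv} by $V^\T X$ gives $A_rV_1+V_1A_0^\T+B_rB_0^\T=0$, and we have $B_r-V_1B_0=Z_r$. So \eqref{eq:resolvent} also holds with $(A_r,B_r,V_1,Z_r)$ in place of $(A,B,V_0,Z)$. Multiply the two identities by $C$ and $C_r$, respectively, and subtract. Since $CV_0=C_rV_1$, this proves the first claim.

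By \eqref{eq:normal}, $(sI+A_0^\T)(sI-A_0)^{-1}B_0=B_0\Theta$. For $F=D+C_0(sI-A_0)^{-1}B_0$, we therefore obtain
\[
(\Hp-F)\Theta^{-1}=T+(CV_0-C_0)(sI+A_0^\T)^{-1}B_0 .
\]
The first term lies in $\htwo$. The second is orthogonal to $\htwo$ and vanishes for $C_0=CV_0$. This proves \eqref{eq:T}.
\end{proof}

\subsection{Choice of the Hamiltonian}

It remains to control $T_r$. Neither the given Hamiltonian nor $X_-$ does this.

\begin{example}\label{ex:fail}
For $0<\varepsilon<1/2$ and $L=[2\ \ 0]$, consider
\[
A=\mat{-2&-1\\1&0},\qquad B=\varepsilon\mat{1\\1},\qquad C=B^\T+L,\qquad D=\tfrac12 .
\]
For $X=I$, the left side of \eqref{eq:kyp} equals $[L\ \ 1]^\T[L\ \ 1]$, so this is a pH-ODE. Since $A-BL$ is Hurwitz, $I$ is the stabilizing solution of the positive real Riccati equation, and hence $X_-=I$. The shift $\sigma=1$ gives $V=[0\ \ 1]^\T$ and
\[
H(s)=\frac12+\frac{2\varepsilon(s-1)}{(s+1)^2}+\frac{2\varepsilon^2}{s+1},\qquad H_r(s)=\frac12+\frac{\varepsilon^2}{s}.
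\]
Thus the ROM of \cite{ML} has infinite $\htwo$ error, with or without $X_-$. This happens although $\kappa\to1$ as $\varepsilon\to0$ for $\nu=2$.
\end{example}

We use $X_\nu$ with $\nu>0$ instead. Its minimality enters through the following estimate.

\begin{lemma}\label{lem:energy}
Let $\nu>0$ be admissible, $x_0\in\R^n$ and $g\in\mathcal L_2(i\R)^m$. If $C(sI-A)^{-1}x_0=\Pi_+[\Delta g]$, then $x_0^\T X_\nu x_0\le\nu\|g\|_2^2$.
\end{lemma}

\begin{proof}
Extend an input $u$ in \eqref{eq:storage} by zero, and let $\hat u$ be its Laplace transform. The transform of $u-\nu y$ is
\[
\mathcal S\hat u-\nu C(sI-A)^{-1}x_0=\Pi_+[\mathcal S\hat u-\nu\Delta g].
\]
The matrix $[\mathcal S\ \ \Delta]$ has orthonormal rows at each frequency. Therefore,
\begin{align*}
\nu\int_0^{t_1}\bigl(\nu|y|^2-2u^\T y\bigr)dt
&=\int_0^{t_1}\bigl(|u-\nu y|^2-|u|^2\bigr)dt\\
&\le\|\mathcal S\hat u-\nu\Delta g\|_2^2-\|\hat u\|_2^2\le\nu^2\|g\|_2^2 .
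\end{align*}
Taking the supremum proves the claim.
\end{proof}

\subsection{Quasi-optimal tangential interpolation}

\begin{theorem}\label{thm:main}
Consider a pH-DAE with transfer function $H=\Hp+sD_\infty$, an admissible $\nu\ge0$ and interpolation data $(\sigma_i,b_i)_{i=1}^r$. Let $V\in\R^{n\times k}$ satisfy \eqref{eq:krylov} and $V^\T X_\nu V=I$, and form the ROM \eqref{eq:rom} with $X=X_\nu$. Let $\K$ be the model class of any reference pair for $V$. If all $\re\sigma_i>0$, one may take $k\le r$ and the class \eqref{eq:class}.
\begin{itemize}
\item[(i)] $H_r$ is realized by a pH-DAE in staircase form of dimension $k+2q$, for which $\nu$ is again admissible. It satisfies \eqref{eq:interp} whenever $\sigma_iI-A_r$ is nonsingular, and in particular whenever $\re\sigma_i>0$.
\item[(ii)] If $\nu>0$ and $\Delta$ is invertible almost everywhere, then $H-H_r\in\htwo$ and
\[
\|H-H_r\|_2\le\|\Hp-F\|_2+\|\Delta^{-1}(\Hp-F)\|_2\qquad\text{for all }F\in\K .
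\]
\item[(iii)] If $\|I-\nu\Hp\|_\infty<1$, then
\[
\|H-H_r\|_2\le(1+\kappa)\min_{F\in\K}\|\Hp-F\|_2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) A congruence of \eqref{eq:kyp} with $\diag(V,I)$ gives
\begin{equation}\label{eq:kypr}
\mat{-A_r^\T-A_r&C_r^\T-B_r\\C_r-B_r^\T&D+D^\T}\ge\nu\mat{C_r&D}^\T\mat{C_r&D}\ge0 .
\end{equation}
The left side is twice the symmetric part of the constant term in \eqref{eq:rom}. Hence \eqref{eq:rom} is a pH-ODE, and Lemma~\ref{lem:split} provides the pH-DAE. Since $A_r+A_r^\T\le0$, the matrix $sI-A_r$ is nonsingular for $\re s>0$. Testing \eqref{eq:kypr} with $(x,u)$, where $x=(sI-A_r)^{-1}B_ru$ and $y=C_rx+Du$, yields
\[
2\re(u^*y)-\nu|y|^2\ge2\re(s)|x|^2 .
\]
So $\nu$ is admissible for the ROM.

Next, write $(\sigma_iI-A)^{-1}Bb_i=Vz_i$. Then $(\sigma_iI-A_r)z_i=B_rb_i$ and $C_rz_i=C(\sigma_iI-A)^{-1}Bb_i$, which gives \eqref{eq:interp}.

(ii) By \eqref{eq:kypr}, solutions of $\dot z=A_rz$ satisfy $\frac d{dt}|z|^2\le-\nu|C_rz|^2$. We integrate this with the columns of $Z_r$ as initial values. Since $X^{1/2}V$ has orthonormal columns, we obtain $T_r\in\htwo$ and
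\[
\nu\|T_r\|_2^2\le\|Z_r\|_{\rm F}^2\le\tr(Z^\T XZ).
\]
Fix $F\in\K$ and put $g=\Delta^{-1}(\Hp-F)\Theta^*$. We may assume $g\in\mathcal L_2$, since otherwise the claimed bound is infinite. By \eqref{eq:T}, $C(sI-A)^{-1}Z=\Pi_+[\Delta g]$. Lemma~\ref{lem:energy}, applied to each column, gives
\[
\tr(Z^\T XZ)\le\nu\|g\|_2^2=\nu\|\Delta^{-1}(\Hp-F)\|_2^2 .
\]
Hence $\|T_r\|_2\le\|\Delta^{-1}(\Hp-F)\|_2$. Lemma~\ref{lem:error} gives $\|H-H_r\|_2\le\|T\|_2+\|T_r\|_2$ and $\|T\|_2\le\|\Hp-F\|_2$, which proves (ii).

(iii) This follows from (ii), because $\|\Delta(i\omega)^{-1}\|\le\kappa$ for all $\omega$.
\end{proof}

The resulting method consists of four steps.
\begin{enumerate}
\item Choose $\nu>0$ to minimize the convex function $\|I-\nu\Hp\|_\infty$, at least approximately.
\item Compute $X_\nu$. If $\kappa<\infty$, it is the stabilizing solution of the Riccati equation associated with \eqref{eq:kyp}.
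\item Compute a real $X_\nu$-orthonormal basis $V$ of the vectors in \eqref{eq:krylov} and form \eqref{eq:rom}.
\item Attach $sD_\infty$ by Lemma~\ref{lem:split}.
\end{enumerate}

\subsection{Discussion}

The constant $\kappa$ does not depend on the data, on the orders $n$ and $r$, or on the index of the pH-DAE. Steps 1 and 2 are needed only once per system. They do not exploit sparsity, however, and we make no claim about their cost for very large models.

Part (ii) extends the analysis beyond strict passivity in two ways. First, let $D=0$ and $A$ be Hurwitz, and suppose that on $i\R$
\[
\Hp+\Hp^*\ge\frac{\alpha}{1+\omega^2}I,\qquad \|\Hp(i\omega)\|^2\le\frac{\beta}{1+\omega^2},\qquad \alpha,\beta>0 .
\]
Then $\nu=\alpha/(2\beta)$ is admissible and $\Delta^2\ge\alpha^2(4\beta)^{-1}(1+\omega^2)^{-1}I$. Consequently,
\[
\|H-H_r\|_2\le\bigl(1+2\sqrt\beta/\alpha\bigr)\,\|(1+s)(\Hp-F)\|_2
\]
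for every $F\in\K$ with first Markov parameter $CB$.

Second, suppose that the shifts lie in the open right half-plane, and terminate the proper part by $u=v-\rho y$ with $\rho>0$. This feedback commutes with the projection and turns the supply rate $2u^\T y$ into $2v^\T y-2\rho|y|^2$. It leaves the available storage unchanged, and also the vectors \eqref{eq:krylov} if $b_i$ is replaced by $(I+\rho\Hp(\sigma_i))b_i$. Thus, for the ROM built with $X_-$, part (ii) bounds the error in $\Hp(I+\rho\Hp)^{-1}$. The only assumption needed is that $\det(\Hp+\Hp^*)$ does not vanish identically on $i\R$.

Several ingredients have precedents. Projection with an observability Gramian is used in \cite{Gug} and is closely related to the matching of first- and second-order information by Mullis and Roberts \cite{MR}. Beckermann \cite{Bec} compares Galerkin and ADI residuals for Sylvester equations. Projection with a minimal storage function is advocated in \cite{BU}. A constant of the form \eqref{eq:kappa} occurs in the simultaneous $\mathcal H_\infty$ and $\mathcal L_2$ estimates of \cite{KLW,FF}. Those estimates bound the norm of an interpolant, whereas Theorem~\ref{thm:main} bounds its distance from the original system at a fixed order.

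\section{$\htwo$-inspired choice of the interpolation data}\label{sec:data}

\subsection{Comparison with the unstructured optimum}

Any stable approximation, obtained for instance by IRKA or balanced truncation, supplies good data.

\begin{corollary}\label{cor:opt}
Assume $\kappa<\infty$. Let $F$ be a stable real rational function of McMillan degree at most $k$ with $F(\infty)=D$, and prescribe $\ell\ge0$ interpolation conditions with shifts in the open right half-plane. Then there is a pH-DAE of dimension at most $k+\ell+2q$ that satisfies these conditions and
\[
\|H-H_r\|_2\le(1+\kappa)\|\Hp-F\|_2 .
\]
\end{corollary}

\begin{proof}
Take $(A_0,B_0)$ from a minimal realization of $F$. Let $V$ span the solution of \eqref{eq:sylv} together with the $\ell$ vectors in \eqref{eq:krylov}. Then $(A_0,B_0)$ is a reference pair and $F\in\K$, so Theorem~\ref{thm:main} applies.
\end{proof}

For $\ell=0$, this shows that the best pH error exceeds the best unstructured error of the same order by at most the factor $1+\kappa$.

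\subsection{Fixed points of IRKA-PH}

For special data, the factor $1+\kappa$ can be replaced by $1$, even with the original Hamiltonian. In this subsection, $(A,B,C,D)$ is the proper pH-ODE in coordinates with $E=I$, not necessarily minimal, and $X=I$. Then \eqref{eq:rom} is the ROM of \cite{ML}.

We call $V\in\R^{n\times r}$ a \emph{fixed point} if $(A_r,B_r)$ is a reference pair for $V$. For simple poles, this says that the data are the mirrored poles and the residue directions of the ROM, which is the condition that IRKA-PH \cite{GPBS,ML} tries to reach. At a fixed point, the proper part of $H_r$ lies in $\K$. Applying \eqref{eq:T} to the ROM gives $T_r=0$, and hence
\[
\|H-H_r\|_2=\min_{F\in\K}\|\Hp-F\|_2 .
\]
For the related scalar Steiglitz--McBride iteration, existence of fixed points was studied topologically in \cite{RMA}. With several ports, a parity condition appears.

\begin{theorem}\label{thm:fixed}
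Assume that $A+A^\T<0$ and that $[B,AB,\dots,A^{r-1}B]$ has full column rank. If $r$ is even or $m$ is odd, a fixed point of order $r$ exists. For every odd $r$ and even $m$, some pH-ODE satisfies both assumptions and has no fixed point of order $r$.
\end{theorem}

\begin{proof}
For polynomial vectors $x(s)$ and $\ell(s)=\sum_{j<r}\ell_js^j$, the equation $(sI-A)x=B\ell$ implies $\sum_jA^jB\ell_j=0$. The rank assumption therefore gives
\begin{equation}\label{eq:poly}
(sI-A)x=B\ell,\quad \deg\ell<r\quad\Longrightarrow\quad \ell=0,\ x=0 .
\end{equation}

\emph{The iteration map.} Let $\mathcal M$ be the manifold of similarity classes of real controllable pairs $(A_0,B_0)$ of order $r$ with $A_0$ Hurwitz. For such a pair, the solution $V_0$ of \eqref{eq:sylv} is injective. Indeed, if $V_0z=0$ and $p=\operatorname{adj}(sI+A_0^\T)z$, then $(sI-A)V_0p=BB_0^\T p$. By \eqref{eq:poly}, $B_0^\T p=0$, and controllability gives $z=0$.

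Normalize the pair by \eqref{eq:normal}. For $t\in[0,1]$, put
\[
M_t=tV_0^\T V_0+(1-t)I,\qquad Y_t=tM_t^{-1}V_0^\T Z,
\]
and let $\widetilde A_t=A_0-Y_tB_0^\T$ and $\widetilde B_t=B_0+Y_t$. By \eqref{eq:AV},
\[
M_t\widetilde A_t=tV_0^\T AV_0+(1-t)A_0 .
\]
For $t>0$, this matrix has a negative definite symmetric part, so $\widetilde A_t$ is Hurwitz. An uncontrollable eigenvalue of $(\widetilde A_t,\widetilde B_t)$ would also be an eigenvalue of $\widetilde A_t+\widetilde B_tB_0^\T=-A_0^\T$, which is impossible. Normalized pairs are unique up to orthogonal similarity, and the construction respects such similarities. It thus defines a homotopy $f_t\colon\mathcal M\to\mathcal M$ with $f_0=\mathrm{id}$. The value of $f_1$ is the class of $(V^\T AV,V^\T B)$, where $V$ is an orthonormal basis of $\range(V_0)$. We need a fixed point of $f_1$.

\emph{Compactness.} Consider a sequence of such bases $V_j$. By \eqref{eq:sylv}, $AV_j+BL_j=V_jS_j$ for some $L_j$ and some $S_j$ with spectrum in the open right half-plane. Choose invertible $U_j$ such that the matrix obtained by stacking $U_j$, $S_jU_j$ and $L_jU_j$ has orthonormal columns. Along a subsequence, these blocks converge to $U,S,L$, and $V_j\to V$. Then $AVU+BL=VS$.

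If the pencil $sU-S$ were singular, it would have a nonzero polynomial null vector $p$ of degree less than $r$. Then $(sI-A)VUp=BLp$, and \eqref{eq:poly} would give $Lp=0$ and $Up=Sp=0$. This contradicts the orthonormality of the stacked columns. Hence $\det(sU-S)\not\equiv0$, and by Hurwitz's theorem it has no zero in the open left half-plane.

Now $z^*[\lambda I-V^\T AV,\ V^\T B]=0$ with $z\ne0$ would imply both $\re\lambda<0$ and $z^*(\lambda U-S)=0$. So the limit pair is controllable, and it is Hurwitz because $A+A^\T<0$. This shows that $f_1(\mathcal M)$ is relatively compact in $\mathcal M$.

\emph{Existence.} Let $a(A_0)$ be the spectral abscissa. The homotopy $A_0\mapsto A_0-t\max\{0,1+a(A_0)\}I$ shows that $\mathcal M$ is homotopy equivalent to the space of similarity classes of all controllable pairs. By \cite{Hel}, that space has the mod $2$ homology of the Grassmannian of $r$-planes in $\R^{r+m-1}$. Moreover, $\mathcal M$ has finitely generated homology, since it is the quotient of the semialgebraic set of normalized pairs by the orthogonal group. Hence the Euler characteristic $\chi(\mathcal M)$ equals that of the Grassmannian, which is nonzero exactly when $r(m-1)$ is even.

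A continuous self-map of a manifold with relatively compact image and nonzero Lefschetz number has a fixed point \cite[\S15]{GD}. Since $f_1$ is homotopic to the identity, its Lefschetz number is $\chi(\mathcal M)$. This proves the first claim.

\emph{Nonexistence.} Let $r$ be odd and $m$ even, and let $J_0\in\R^{m\times m}$ be orthogonal and skew-symmetric. Put
\[
J=I_r\otimes J_0,\qquad R=\diag(1,\dots,r)\otimes I_m,\qquad B=[1,\dots,1]^\T\otimes I_m,
\]
and $A=J-R$, $C=B^\T$, $D=0$. If $J_0$ is viewed as multiplication by $i$ on $\mathbb C^{m/2}$, the rank assumption becomes the invertibility of a Vandermonde matrix with nodes $i-1,\dots,i-r$. So both assumptions hold.

Suppose that $V$ is a fixed point. Then $V_0=VP_r$, where $P_r>0$ is the controllability Gramian of the ROM. The matrix $Q=VP_rV^\T$ has rank $r$, and $\mathcal R=AQ+QA^\T+BB^\T$ satisfies $\mathcal RQ=Q\mathcal R=0$. For the symmetric matrix $\Omega=JQ-QJ$, we obtain
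\[
0=\tr(\mathcal R\Omega)=\|\Omega\|_{\rm F}^2-\tr\bigl(R(JQ^2-Q^2J)\bigr)+\tr(BB^\T\Omega)=\|\Omega\|_{\rm F}^2,
\]
because $J$ commutes with $R$ and $BB^\T$. Thus $\range(Q)$ is invariant under $J$. Since $J^2=-I$, its dimension $r$ is even, a contradiction.
\end{proof}

The theorem concerns existence only. It does not assert that the iteration converges.

\section{Worst-case examples}\label{sec:examples}

The dependence on $\kappa$ is forced by passivity itself. It persists if the interpolation conditions are dropped and the order is increased by any fixed factor below two.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $0<\eta\le1/50$, $g(s)=2/(s+1)$ and
\[
H=D+gM,\qquad D=\mat{I_r&0\\0&\eta^2I_r},\qquad M=\mat{I_r&0\\4\eta I_r&16\eta^2I_r}.
\]
Then $H$ is the transfer function of a pH-ODE, and $\nu=1/2$ gives $1/\eta\le\kappa\le2/(\sqrt3\,\eta)$. Let $\K$ be the class \eqref{eq:class} for $\sigma_i=1$ and the unit vectors $b_i=e_i$, $i=1,\dots,r$. Every real rational, positive real $\widehat H$ of McMillan degree $d<2r$ satisfies
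\[
\|H-\widehat H\|_2\ge\frac{\kappa}{105}\sqrt{2-\frac dr}\;\min_{F\in\K}\|H-F\|_2 .
\]
\end{theorem}

\begin{proof}
On $i\R$, we have $\re g=|g|^2/2$ and $|g|\le2$. Partition $u=(u_1,u_2)$. Using $4\eta|g||u_1||u_2|\le\frac12|u_1|^2+8\eta^2|g|^2|u_2|^2$, we find
\begin{align*}
\re(u^*Hu)&\ge\tfrac12(1+|g|^2)|u_1|^2+\eta^2|u_2|^2,\\
|Hu|^2&\le(1+2|g|^2+128\eta^2)|u_1|^2+2178\eta^4|u_2|^2 .
\end{align*}
Hence
\[
|u|^2-|u-\tfrac12Hu|^2\ge(\tfrac14-32\eta^2)|u_1|^2+\eta^2(1-545\eta^2)|u_2|^2\ge\tfrac34\eta^2|u|^2 .
\]
This proves the upper bound for $\kappa$, and Lemma~\ref{lem:kyp} provides a pH realization. The lower bound for $\kappa$ follows from $\|I-D/2\|=1-\eta^2/2$. Deleting the last block column of $M$ gives an element of $\K$. Since $\|g\|_2^2=2$,
\begin{equation}\label{eq:best}
\min_{F\in\K}\|H-F\|_2\le16\eta^2\sqrt{2r}.
\end{equation}

We may assume that $\|H-\widehat H\|_2$ is finite. Then $H-\widehat H\in\htwo$ and $\widehat H(\infty)=D$, so $Y=\widehat H(1)-D$ has rank at most $d$. Put $\Xi=M-Y=(H-\widehat H)(1)$. The Cauchy--Schwarz inequality for the Laplace integral gives $2\|\Xi\|_{\rm F}^2\le\|H-\widehat H\|_2^2$.

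Take a real unit vector $u\in\ker Y$, and set $v=(u_2,0)$, $w=u-\eta v$, $a=|\Xi u|$ and $b=|\Xi v|$. Since $\Xi u=Mu$, we have $|u_1|\le a$. Positive realness gives
\[
0\le w^\T(D+Y)w=|u_1|^2-3\eta u_1^\T u_2-\eta^2|u_2|^2+\eta w^\T\Xi v .
\]
With $|u_2|^2=1-|u_1|^2$ and $|w|\le1+\eta$, it follows that
\[
\eta^2\le(1+\eta^2)a^2+3\eta a+\eta(1+\eta)b .
\]
If $a^2+b^2\le\eta^2/16$, the right side is at most
\[
\eta^2\Bigl(\tfrac1{16}(1+\eta^2)+\tfrac14\sqrt{9+(1+\eta)^2}\Bigr)<0.86\,\eta^2,
\]
a contradiction. So $|\Xi u|^2+|\Xi v|^2>\eta^2/16$. We sum over an orthonormal basis of $\ker Y$. Since $u\mapsto v$ is a linear contraction,
\[
\|H-\widehat H\|_2^2\ge2\|\Xi\|_{\rm F}^2\ge(2r-d)\,\eta^2/16 .
\]
The claim follows from \eqref{eq:best}, $1/\eta\ge\sqrt3\,\kappa/2$ and $128\sqrt{2/3}<105$.
\end{proof}

For $d=r$, Theorem~\ref{thm:main}(iii) and Corollary~\ref{cor:opt} are therefore sharp up to an absolute constant. Without a margin, even a single stable system may admit no bound that is uniform in the data.

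\begin{example}
The function $H(s)=\mat{s+1&1\\-1&s}^{-1}$ belongs to an asymptotically stable pH-ODE. For $\sigma>0$ and $b=[1\ \ \sigma]^\T$, we have $H(\sigma)b=e_2$. A positive real model of degree one with finite $\htwo$ error has the form $\widehat H=cc^\T/(s+\lambda)$ with $\lambda>0$. Interpolation forces $c=\gamma e_2$ and $\gamma^2\sigma=\sigma+\lambda$. Hence
\[
\|\widehat H\|_2^2=\frac{(\sigma+\lambda)^2}{2\lambda\sigma^2}\ge\frac2\sigma .
\]
As $\sigma\to0$, the error of every passive interpolant of order one tends to infinity, whereas $\min_{F\in\K}\|H-F\|_2\le\|H\|_2$.
\end{example}

\section{Conclusion}\label{sec:concl}

For pH-DAEs with a strictly passive proper part and shifts in the open right half-plane, one projection achieves structure preservation, exact tangential interpolation and $\htwo$ quasi-optimality without additional states. The loss is at most the factor $1+\kappa$, and multiport examples show that linear growth in $\kappa$ is unavoidable. We have not determined the best growth rate for systems with a single port. The efficient approximation of $X_\nu$ for large sparse models also remains open.

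\begin{thebibliography}{99}
\bibitem{AZ} A. Abilgazy and M. Zaslavsky, Adaptive data-driven reduced-order models for reciprocal MIMO port-Hamiltonian dynamical systems, arXiv:2611.04065, 2026.
\bibitem{Ant} A.C. Antoulas, A new result on passivity preserving model reduction, Systems Control Lett. 54 (2005).
\bibitem{BGM} C. Beattie, S. Gugercin and V. Mehrmann, Structure-preserving interpolatory model reduction for port-Hamiltonian differential-algebraic systems, arXiv:1910.05674.
\bibitem{Bec} B. Beckermann, An error analysis for rational Galerkin projection applied to the Sylvester equation, SIAM J. Numer. Anal. 49 (2011).
\bibitem{BGV} P. Benner, P. Goyal and P. Van Dooren, Parameterized interpolation of passive systems, arXiv:2308.03500.
\bibitem{BMS} T. Breiten, R. Morandin and P. Schulze, Error bounds for port-Hamiltonian model and controller reduction based on system balancing, arXiv:2012.15266.
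\bibitem{BU} T. Breiten and B. Unger, Passivity preserving model reduction via spectral factorization, Automatica 142 (2022).
\bibitem{BGL} C.I. Byrnes, T.T. Georgiou and A. Lindquist, A generalized entropy criterion for Nevanlinna--Pick interpolation with degree constraint, IEEE Trans. Automat. Control 46 (2001).
\bibitem{FF} C. Foias and A.E. Frazho, Commutant lifting and simultaneous $H^\infty$ and $L^2$ suboptimization, SIAM J. Math. Anal. 23 (1992).
\bibitem{GD} A. Granas and J. Dugundji, \emph{Fixed Point Theory}, Springer, 2003.
\bibitem{Gug} S. Gugercin, An iterative SVD-Krylov based method for model reduction of large-scale dynamical systems, Linear Algebra Appl. 428 (2008).
\bibitem{GPBS} S. Gugercin, R.V. Polyuga, C. Beattie and A. van der Schaft, Structure-preserving tangential interpolation for model reduction of port-Hamiltonian systems, Automatica 48 (2012).
\bibitem{Hel} U. Helmke, The topology of a moduli space for linear dynamical systems, Comment. Math. Helv. 60 (1985).
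\bibitem{KLW} V. Kaftal, D. Larson and G. Weiss, Quasitriangular subalgebras of semifinite von Neumann algebras are closed, J. Funct. Anal. 107 (1992).
\bibitem{ML} T. Moser and B. Lohmann, A Rosenbrock framework for tangential interpolation of port-Hamiltonian descriptor systems, arXiv:2210.16071, 2022.
\bibitem{MR} C.T. Mullis and R.A. Roberts, The use of second-order information in the approximation of discrete-time linear systems, IEEE Trans. Acoust. Speech Signal Process. 24 (1976).
\bibitem{RMA} P.A. Regalia, M. Mboup and M. Ashari, On the existence of stationary points for the Steiglitz--McBride algorithm, IEEE Trans. Automat. Control 42 (1997).
\bibitem{SCSL} P. Seiwald, A. Castagnotto, T. Stykel and B. Lohmann, $\htwo$ pseudo-optimal reduction of structured DAEs by rational interpolation, arXiv:1804.08755.
\bibitem{W71} J.C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, IEEE Trans. Automat. Control 16 (1971).
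\bibitem{W72} J.C. Willems, Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates, Arch. Rational Mech. Anal. 45 (1972).
\bibitem{WP} T. Wolf and H.K.F. Panzer, The ADI iteration for Lyapunov equations implicitly performs $\htwo$ pseudo-optimal model order reduction, arXiv:1309.3985.
\end{thebibliography}

\end{document}
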